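# A short proof of the convergence rates for the FISTA differential inclusion and of their optimality for $b\le 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))$ in $\mathbb R^d$, where $b>0$ and $F$ is proper, convex, lower semi-continuous and coercive. We give a short proof of the theorem of Apidopoulos, Aujol and Dossal on its energy-conserving shock solutions. The gap $F(x(t))-\min F$ is $O(t^{-2b/3})$ for $b\le3$. For $b>3$ it is $o(t^{-2})$ and the trajectory converges to a minimizer. For $b\le 3$ the rate is attained by the absolute value. All these statements follow from one scalar inequality, obtained by inserting a constant curve in the definition of a solution. No regularization is used, so the bounds hold for every such solution and at every time.

**Keywords:** convex optimization, differential inclusion, FISTA, shock solutions, convergence rate

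## 1 Introduction

This note concerns the long-time behavior of the solutions of

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(t_0)=x_0,\quad \dot x(t_0)=v_0 . \tag{DI}$$

The following hypotheses are in force throughout.

**H1.** The state space is $\mathbb R^d$, with its Euclidean norm.

**H2.** $t_0>0$ and $b>0$.

**H3.** $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex, lower semi-continuous and coercive, and $x_0$ lies in its domain $\mathcal D(F)$.

In particular $F$ has a minimizer. The inclusion (DI) is the continuous counterpart of the FISTA algorithm [7, 11], the proximal version of Nesterov's method [15].

For differentiable $F$, Su, Boyd and Candès [18] proved that $F(x(t))-\min F=O(t^{-2})$ when $b\ge3$. For $b>3$, convergence of the trajectory is due to Attouch, Chbani, Peypouquet and Redont [3], and the rate $o(t^{-2})$ to May [14]. The rate $O(t^{-2b/3})$ for $b<3$ was found by Attouch, Chbani and Riahi [4] and by Aujol and Dossal [5]. Lower bounds for the potentials $|x|^\gamma$ appear in [5, 6]. Convergence at $b=3$ was obtained recently by Jang and Ryu [12]; see also [8].

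When $F$ is not differentiable, the velocity may jump, and one works with the shock solutions of Schatzman [17] and Paoli [16]. Apidopoulos, Aujol and Dossal [2] extended the rates to this setting and showed that $t^{-2b/3}$ is optimal. They differentiate a two-parameter family of Lyapunov functions along Moreau–Yosida approximations and pass to the limit, separately for high and low friction. This reaches the shock solutions that arise as such limits, and gives bounds at almost every time. A second argument treats $\mathcal D(F)=\mathbb R^d$. Optimality rests on a Gronwall estimate and a discussion of four cases for the trajectory. Luo [13] uses the same regularization for a related inclusion.

We reprove all the asymptotic results of [2], namely its Theorems 4.1–4.8 and 5.1. Under H1–H3, every shock solution has the following properties.

- For $0<b\le3$, $F(x(t))-\min F=O(t^{-2b/3})$ and $\|\dot x(t)\|=O(t^{-b/3})$ (Theorem 4.1).
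- For $b>3$, these quantities are $o(t^{-2})$ and $o(t^{-1})$. Moreover $t(F(x(t))-\min F)$ and $t\|\dot x(t)\|^2$ are integrable, and $x(t)$ converges to a minimizer (Theorem 4.2).
- If $F$ is the Euclidean norm and $(x_0,v_0)\ne(0,0)$, then $\limsup_{t\to\infty} t^{2b/3}F(x(t))>0$ for every $b>0$ (Theorem 5.1).

The proof is shorter for three reasons.

1. The definition of a shock solution already contains the two facts that are needed: the energy balance, and the convexity inequality against a minimizer. Using them directly removes the approximation scheme and the separate treatment of finite $F$.
2. Once the potential and kinetic energies are eliminated in favor of their sum, one inequality remains (Proposition 4.1). It covers all values of $b$, and no Lyapunov coefficients have to be found and tuned as in [2, 4].
3. For the norm, this inequality is an identity. The exact decay of the energy then follows by integrating a logarithmic derivative, and the friction law transfers the lower bound to $F(x(t))$. Zeros, signs and oscillations of the trajectory play no role.

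Several ingredients are borrowed. For smooth $F$ and $b>3$, the computation behind Proposition 4.1 and the absorption of the cross term are May's [14], who builds on Cabot and Frankel [10]; see also [9]. The monotone quantity that comes out of it belongs to the known Lyapunov family (Remark 1). The convergence argument is that of [2, Theorem 4.3], applied at a single cluster point. The observation that the convexity inequality is an equality for $|x|$ is also from [2].

Section 2 collects two facts on functions of bounded variation, and Section 3 recalls the notion of solution. The upper bounds are proved in Section 4 and their optimality in Section 5.

## 2 Preliminary material

Let $I=[t_0,+\infty)$, and let $u$ have bounded variation on each compact subinterval of $I$. We always take the right-continuous representative of $u$. Its distributional derivative $\dot u$ is a Radon measure on $(t_0,+\infty)$ with two standard properties [1, Section 3.2].

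- For $t_0\le s<t$, one has $u(t)-u(s)=\dot u((s,t])$. Hence an inequality $\dot u\le g$ with $g$ locally bounded can be integrated as usual, and $\dot u=g$ implies that $u$ is locally Lipschitz.
- For $\psi$ Lipschitz with compact support in $(t_0,+\infty)$, one has $\langle\dot u,\psi\rangle=-\int\langle u,\dot\psi\rangle\,dt$.

## 3 Solutions of (DI)

### 3.1 Shock solutions

We use the notion of solution of [2, Definition 3.1].

**Definition 3.1.** An *(energy-conserving) shock solution* of (DI) is a locally Lipschitz map $x:I\to\mathcal D(F)$ such that $\dot x$ has locally bounded variation on $I$ and the following two conditions hold.

1. For every nonnegative $\phi\in\mathcal C^1_c((t_0,+\infty))$ and every continuous $v:I\to\mathcal D(F)$,
$$\int\big(F(x)-F(v)\big)\phi\,dt\le\Big\langle\ddot x+\frac bt\dot x,\ (v-x)\phi\Big\rangle. \tag{3.1}$$
2. For almost every $t\in I$,
$$F(x(t))+\frac12\|\dot x(t)\|^2=F(x_0)+\frac12\|v_0\|^2-\int_{t_0}^t\frac bs\|\dot x(s)\|^2ds. \tag{3.2}$$

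Existence is a separate question, for which we refer to [16, 17]. No existence or uniqueness result is used below, and the initial data enter the proofs only through (3.2).

### 3.2 The case of $\mathcal D(F)=\mathbb R^d$

For finite $F$, the results of [2] are stated for regular solutions. These need no separate analysis.

**Lemma 3.1.** *Let $\mathcal D(F)=\mathbb R^d$. If $x\in\mathcal C^1(I)$ has a locally Lipschitz derivative and satisfies (DI) almost everywhere, then $x$ is a shock solution.*

*Proof.* Put $\zeta=-\ddot x-\frac bt\dot x$, so that $\zeta\in\partial F(x)$ a.e. Integrating the subgradient inequality against $\phi$ gives (3.1).

A finite convex function is locally Lipschitz, so $F\circ x$ is locally Lipschitz too. For a.e. $t$, the function $s\mapsto F(x(s))-\langle\zeta(t),x(s)\rangle$ is differentiable and minimal at $s=t$. Thus $\frac d{dt}F(x)=\langle\zeta,\dot x\rangle$ a.e. It follows that $\frac d{dt}\big(F(x)+\frac12\|\dot x\|^2\big)=-\frac bt\|\dot x\|^2$ a.e., which gives (3.2). ∎

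## 4 Asymptotic behavior of the trajectory

Let $x$ be a shock solution and $x^*$ any minimizer of $F$. We write

$$p=\frac{2b}3,\qquad W(t)=F(x(t))-\min F,\qquad h(t)=\frac12\|x(t)-x^*\|^2 .$$

The derivative $\dot h=\langle x-x^*,\dot x\rangle$ is right-continuous and has locally bounded variation.

### 4.1 Energy estimates for shock solutions

Let $E(t)$ be the right-hand side of (3.2) minus $\min F$. Then $E$ is locally Lipschitz and non-increasing, and

$$E=W+\frac12\|\dot x\|^2,\qquad \dot E=-\frac bt\|\dot x\|^2\qquad\text{a.e.} \tag{4.1}$$

Approach any $t$ from the right through times at which (4.1) holds. Since $F$ is lower semi-continuous and $\dot x$ is right-continuous, we obtain

$$W(t)+\frac12\|\dot x(t)\|^2\le E(t)\qquad\text{for every }t\ge t_0 . \tag{4.2}$$

It therefore suffices to bound $E$. Also $W\le E(t_0)$, so coercivity gives $R:=\sup_t\|x(t)-x^*\|<+\infty$.

**Proposition 4.1.** *Let $G=E+\frac pt\dot h$. For $q\in\mathbb R$, put $\kappa_q=p(b+1-q)$. Then, as measures on $(t_0,+\infty)$,*

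$$\frac d{dt}\big(t^qG\big)+(p-q)\,t^{q-1}E\ \le\ -\kappa_q\,t^{q-2}\dot h . \tag{4.3}$$

*If $F$ is the Euclidean norm, equality holds.*

*Proof.* Take $v\equiv x^*$ in (3.1) and integrate by parts:

$$\int W\phi\,dt\le-\Big\langle\ddot x+\frac bt\dot x,\ (x-x^*)\phi\Big\rangle=\int\Big(\|\dot x\|^2\phi+\dot h\dot\phi-\frac bt\dot h\phi\Big)dt . \tag{4.4}$$

This says that $\ddot h+\frac bt\dot h\le\|\dot x\|^2-W$. By (4.1), the right-hand side equals $\frac32\|\dot x\|^2-E=-\frac tp\dot E-E$ a.e. Hence

$$t\dot E+pE+p\ddot h+\frac{pb}t\dot h\le0 .$$

Multiplying by $t^{q-1}$ gives (4.3), because

$$\frac d{dt}(t^qG)=t^q\dot E+qt^{q-1}E+pt^{q-1}\ddot h+p(q-1)t^{q-2}\dot h .$$

If $F$ is the norm, then $x^*=0$, and the choice $v=2x$ in (3.1) gives the reverse of inequality (4.4). Every step is then an equality. ∎

### 4.2 Convergence rates for all $b>0$

**Theorem 4.1.** *Assume H1–H3, let $x$ be a shock solution of (DI), and put $q=\min\{2b/3,\,2\}$. There are constants $C_1,C_2$ such that, for every $t\ge t_0$,*

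$$W(t)\le\frac{C_1}{t^{q}}\qquad\text{and}\qquad\|\dot x(t)\|\le\frac{C_2}{t^{q/2}} .$$

*Proof.* Since $q\le p<b$, we have $\kappa_q>0$. Since $q\le2$ and $h\ge0$, we have $\frac d{dt}(t^{q-2}h)\le t^{q-2}\dot h$. So by (4.3), the function

$$V=t^qE+pt^{q-1}\dot h+\kappa_qt^{q-2}h$$

satisfies

$$\dot V+(p-q)t^{q-1}E\le0 . \tag{4.5}$$

By (4.2), $|\dot h|\le R\sqrt{2E}$. Young's inequality then gives

$$pt^{q-1}|\dot h|\le pR\,t^{q/2-1}\sqrt{2t^qE}\le\frac12t^qE+p^2R^2t_0^{q-2}.$$

Integrating (4.5), we conclude that

$$\frac12t^qE(t)+(p-q)\int_{t_0}^ts^{q-1}E(s)\,ds\le V(t_0)+p^2R^2t_0^{q-2}. \tag{4.6}$$

Both terms on the left are nonnegative, so the theorem follows from (4.2). ∎

**Remark 1.** Completing the square and using (4.2) gives

$$V\ge t^{q-2}\Big(t^2W+\frac12\|p(x-x^*)+t\dot x\|^2+p\,\Big|1-\frac b3\Big|\,h\Big),$$

with equality a.e. For $b\le3$, the right-hand side is the Lyapunov function of [2, 4, 5]. As $V$ is non-increasing, one may take the explicit constants $C_1=V(t_0)$ and $C_2=\sqrt{2V(t_0)}+pR\,t_0^{q/2-1}$.

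### 4.3 The case of high friction $b>3$

**Theorem 4.2.** *Assume H1–H3 and $b>3$, and let $x$ be a shock solution of (DI). Then*

$$\int_{t_0}^{+\infty}t\big(W(t)+\|\dot x(t)\|^2\big)dt<+\infty,\qquad \lim_{t\to\infty}t^2W(t)=\lim_{t\to\infty}t\|\dot x(t)\|=0,$$

*and $x(t)$ converges to a minimizer of $F$.*

*Proof.* Here $q=2<p$, so (4.6) shows that $tE$ is integrable. Since $E$ is non-increasing,

$$\frac38t^2E(t)\le\int_{t/2}^tsE(s)\,ds\longrightarrow0 .$$

With (4.2), this proves the integral estimate and the two limits.

The trajectory is bounded, so $x(t_n)$ converges along some sequence $t_n\to\infty$. Its limit is a minimizer, because $W\to0$ and $F$ is lower semi-continuous. Take this limit as $x^*$. Then $h(t_n)\to0$, and

$$V-\kappa_2h=t^2E+pt\dot h\longrightarrow0 .$$

The function $V$ is non-increasing by (4.5) and tends to $0$ along $t_n$. Hence $V\to0$, and therefore $h\to0$. ∎

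**Remark 2.** Convergence also holds for $b=3$, by the argument of Jang and Ryu [12]. Let $z,z'$ be cluster points of the trajectory; both are minimizers. The corresponding functions $V_z,V_{z'}$ are non-increasing and bounded below, so they converge. With $u=h_z-h_{z'}$, their difference is $\frac2t\frac d{dt}(t^2u)$, and integration shows that $u$ converges. Both $\frac12\|z-z'\|^2$ and $-\frac12\|z-z'\|^2$ are cluster values of $u$, so $z=z'$.

## 5 Optimality of the convergence rate for $0<b\le3$

In this section $F(x)=\|x\|$, so that $x^*=0$ and $W(t)=\|x(t)\|$. The example of [2] is the case $d=1$, $b<3$, $x_0\neq0$.

**Theorem 5.1.** *Let $F(x)=\|x\|$ and $b>0$, and let $x$ be a shock solution of (DI) with $(x_0,v_0)\ne(0,0)$. There is $K>0$ such that, for every $T\ge t_0$, some $t>T$ satisfies*

$$\|x(t)\|\ge\frac K{t^{2b/3}} .$$

*In particular, for $0<b\le3$, the bound on $W$ in Theorem 4.1 cannot be improved to $o(t^{-2b/3})$.*

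We first determine the decay of the energy.

**Lemma 5.1.** *Under the assumptions of Theorem 5.1, $t^pE(t)$ converges to a limit $\ell\in(0,+\infty)$.*

*Proof.* By (4.1), $\dot E\ge-\frac{2b}tE$, so $t^{2b}E$ is non-decreasing. Since $E(t_0)>0$, the energy never vanishes.

Put $M=\sqrt{2E(t_0)}$. By (4.2),

$$|\dot h|\le\|x\|\,\|\dot x\|\le ME .$$

Thus $G/E\to1$, and $G\ge E/2>0$ for $t\ge t_1:=\max\{t_0,2pM\}$.

The equality case of (4.3) with $q=p$ reads $\frac d{dt}(t^pG)=-\kappa_pt^{p-2}\dot h$. So $t^pG$ is locally Lipschitz, and for a.e. $t\ge t_1$,

$$\Big|\frac d{dt}\log(t^pG)\Big|=\frac{\kappa_p|\dot h|}{t^2G}\le\frac{2\kappa_pM}{t^2}.$$

This bound is integrable, so $\log(t^pG)$ has a finite limit. The lemma follows since $G/E\to1$. ∎

*Proof of Theorem 5.1.* Increasing $T$ if necessary, we may assume that $t^pE(t)\ge\ell/2$ for $t>T$.

Suppose that $W\le E/2$ on $(T,+\infty)$. Then (4.1) gives $\|\dot x\|^2\ge E$, and hence $\dot E\le-\frac btE$, a.e. on that interval. So $t^bE$ is bounded. Since $p<b$, this forces $t^pE\to0$, contradicting Lemma 5.1.

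Therefore some $t>T$ satisfies $\|x(t)\|>E(t)/2\ge\frac\ell4t^{-p}$, and we may take $K=\ell/4$. ∎

**Remark 3.** For $d=1$, solutions as in Theorem 5.1 can be built by solving $\ddot x+\frac bt\dot x=-\operatorname{sign}x$ on each side of the origin. On a bounded time interval, $\ddot x$ is bounded and the speed $\sqrt{2E}$ at a crossing is bounded away from zero. The crossings therefore cannot accumulate, and Lemma 3.1 applies.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[2] V. Apidopoulos, J.-F. Aujol and C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.* 28 (2018), 551–574. Statement numbers and descriptions of proofs refer to the preprint of September 14, 2017.

[3] H. Attouch, Z. Chbani, J. Peypouquet and P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.* 168 (2018), 123–175.

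[4] H. Attouch, Z. Chbani and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.* 25 (2019), article 2.

[5] J.-F. Aujol and C. Dossal. Optimal rate of convergence of an ODE associated to the fast gradient descent schemes for $b>0$. Preprint hal-01547251, 2017.

[6] J.-F. Aujol, C. Dossal and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29 (2019), 3131–3153.

[7] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[8] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

[9] A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361 (2009), 5983–6017.

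[10] A. Cabot and P. Frankel. Asymptotics for some semilinear hyperbolic equations with non-autonomous damping. *J. Differential Equations* 252 (2012), 294–322.

[11] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166 (2015), 968–982.

[12] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

[13] H. Luo. Accelerated differential inclusion for convex optimization. arXiv:2103.06629, 2021.

[14] R. May. Asymptotic for a second-order evolution equation with convex potential and vanishing damping term. *Turkish J. Math.* 41 (2017), 681–685.

[15] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27 (1983), 372–376.

[16] L. Paoli. An existence result for vibrations with unilateral constraints: case of a nonsmooth set of constraints. *Math. Models Methods Appl. Sci.* 10 (2000), 815–831.

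[17] M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.* 2 (1978), 355–373.

[18] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17 (2016), no. 153, 1–43.
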